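# Deep Homogeneous Networks Select a Rank-One KKT Point by Memorizing One Example

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep homogeneous networks trained from small initialization first converge in direction to a KKT point of the neural correlation function. For polynomial (Leaky) ReLU activations, experiments consistently find that this point has one active neuron per layer, and the reason has been open. We prove this selection at every depth and every fixed width, for random high-dimensional inputs, bounded labels, and fan-in Gaussian initialization. We also identify the selected point: its first-layer neuron is asymptotically a single training input. For $L$ layers and activation degree $p$, this holds up to $d(\log d)^{\beta}$ samples in dimension $d$, for every $\beta<p^{L-1}/2-1$, however the labels depend on the inputs. For arbitrary inputs we give sign conditions that force rank-one selection almost surely, and we show that it can fail in general.

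## 1 Introduction

Small initialization is usually credited with making neural networks learn simple features. For deep networks, the first rigorous step concerns the beginning of training. Kumar & Haupt (2025a) showed that the weights of a homogeneous network, while still small, approach the direction of a KKT point of the constrained *neural correlation function* (NCF).

The constrained NCF has many KKT points, and their theorem does not say which one is reached. In their experiments the hidden weights always had rank one. With squared ReLU, only one neuron survived in each layer. They characterized such points and asked why gradient methods select them.

With one hidden layer, the NCF is a sum over neurons, and the neuron that blows up first wins. With more layers the neurons are coupled, and no such argument is available. Our main result answers the question in high dimensions.

- In Theorem 2 we consider networks with $L\geq3$ layers and activation $\max(x,\alpha x)^p$, $p\ge2$, trained on $n\le d(\log d)^\beta$ random inputs, where $\beta<p^{L-1}/2-1$. With probability tending to one, the selected KKT point has exactly one active neuron in each layer, and its first-layer neuron is aligned with one training input.

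The competition that produces rank one is thus a competition between *examples*. One example captures the gradient, and a network driven by one example keeps only one path. In this regime, low rank is no evidence that a feature has been learned.

Our second result addresses what can be said without a model for the inputs.

- In Theorem 3 we show, for twice continuously differentiable activations, that almost every initialization leaves one neuron in the last hidden layer. The same holds in all layers if the activation is non-negative and the labels have a common sign. Proposition 4 gives four data points on which an open set of initializations selects a rank-two point.

## 2 Related Works

Early directional convergence was established for two-layer ReLU networks by Maennel et al. (2018), and for two-homogeneous networks by Kumar & Haupt (2024). Kumar & Haupt (2025b) showed that, under a second-order condition, the sparsity of the selected point persists until the next saddle. Competition between non-interacting neurons is studied by Kumar & Haupt (2025c) and Kunin et al. (2025). The role of Gaussian extremes in that competition appears in Li et al. (2020).

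For deep networks, rank-one results are known for linear layers (Ji & Telgarsky, 2019; Le & Jegelka, 2022). Rawal & DeWeese (2026) study escape for activations that are nearly linear at the origin. The closest work is Bantzis et al. (2026). They prove that *global* maximizers of the NCF of a deep ReLU network are approximately rank one in deep layers, and they give a rank-two example, which inspired Proposition 4. They do not show which point the flow reaches.

Maximizers of empirical high-order moments are known to concentrate on single observations in independent component analysis (Särelä & Vigário, 2003). Ge & Ma (2017) prove a related landscape result for random overcomplete tensors. Our proof uses the leave-one-out method (see Chen et al., 2019) and saddle avoidance through stable manifolds (Lee et al., 2016). Leave-one-out arguments usually show that no example becomes influential. We need a version that remains valid while some examples blow up.

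## 3 Problem Formulation

**Notation:** We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the spectral norm, and $\hat h=h/|h|$. The gradient along the unit sphere is $\nabla_S$. The matrix $X$ has columns $x_i$, and $X_I$ keeps those with $i\in I$.

**Problem setup:** Fix $L\ge3$, an integer $p\geq2$, $\alpha\in[0,1]$, and hidden widths $k=k_1,k_2,\dots,k_{L-1}$. Let $\sigma(x)=\max(x,\alpha x)^p$ and
$$\mathcal H(x;w)=W_L\sigma(W_{L-1}\cdots\sigma(W_1x)\cdots)=F(W_1x,V),$$
where $w=(W_1,V)$ and $V=(W_2,\dots,W_L)$. The function $F(\cdot,V)$ is positively homogeneous of degree $q=p^{L-1}\ge4$. The network has degree $P=1+p+\dots+p^{L-1}$ in $w$. The NCF and its gradient flow are
$$\mathcal N(w)=\sum_{i=1}^ny_i\mathcal H(x_i;w),\qquad \dot w=\nabla\mathcal N(w).\tag{1}$$
A unit vector $\bar w$ is a *positive KKT point* if $\mathcal N(\bar w)>0$ and $\nabla\mathcal N(\bar w)=P\mathcal N(\bar w)\bar w$.

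**Lemma 1** (Kumar & Haupt, 2025a, Theorem 1, Lemma 2 and their proofs). *Along (1), $\mathcal N(\hat w)$ is non-decreasing. If it is ever positive, then $w$ blows up in finite time and $\hat w$ converges to a positive KKT point $\bar w$. In that case, for every $\epsilon>0$ and all small $\delta$, gradient flow on the square or logistic loss started at $\delta w(0)$ reaches a point of norm $O(\delta)$ whose direction is within $\epsilon$ of $\bar w$.*

We then say that $w(0)$ *selects* $\bar w$. For a hidden neuron $\nu$, let $w_\nu$ be $w$ with all entries set to zero except the incoming and outgoing weights of $\nu$. The neuron is *active* if $w_\nu\ne0$. We call $w$ a *single path* if every hidden layer has exactly one active neuron. All weight matrices of such a positive KKT point have rank one.

## 4 Rank-One Selection in High Dimensions

### 4.1 Main Result

We let $d\to\infty$ with the hidden widths fixed.

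**Assumption 1.** The pairs $(x_i,y_i)$ are i.i.d., and $x_i$ is uniform on the unit sphere of $\mathbb R^d$. The marginal law of $y_i$ does not depend on $d$ and has compact support $Y$. For some fixed $0\le\beta<q/2-1$, we have $\sqrt d\le n\le d(\log d)^\beta$.

**Assumption 2.** The entries of $W_1(0)$ are i.i.d. $N(0,1/d)$. The remaining weights $V(0)=V_0$ have a density that does not depend on $d$. The data, $W_1(0)$ and $V_0$ are independent.

The dependence of $y_i$ on $x_i$ is unrestricted. Assumption 2 includes Gaussian weights with variance inversely proportional to fan-in. Define
$$F_*=\max_{y\in Y,\ |u|=1}yF(u,V_0).$$
If the labels take both signs, $F_*>0$ says only that $F(\cdot,V_0)$ is not identically zero. This holds almost surely when $\alpha>0$.

**Theorem 2.** *Under Assumptions 1 and 2, the following holds on the event $\{F_*>0\}$, outside an event whose probability tends to zero. The initialization selects a positive KKT point $\bar w$, and:*

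*(i) $\bar w$ is a single path.*

*(ii) For some index $j$, the non-zero row $b$ of $\bar W_1$ satisfies $\min_\pm|\hat b\pm x_j|\le d^{\,1-q/2+o(1)}$.*

*(iii) This example is asymptotically the one best fitted at initialization:*
$$y_j\mathcal H(x_j;w(0))=(1-o(1))\max_iy_i\mathcal H(x_i;w(0)).$$

Part (i) is exact: all other neurons vanish in the limiting direction. The theorem covers every proportional regime $n\asymp d$. For squared ReLU with $L=3,4,5$, the bound on $\beta$ is $1,3,7$.

Part (ii) gives a sample complexity lower bound. Take noiseless labels $y=\operatorname{sign}(u_*^\top x)$ with $|u_*|=1$. The first layer of a deep linear network aligns with $\sum_i y_ix_i$, which recovers $u_*$ once $n\gg d$. Under Theorem 2, however, $|\hat b^\top u_*|\le d^{-1/2+o(1)}$, the order attained by a random guess.

#### 4.1.1 Proof Sketch of Theorem 2

We follow the pre-activations $W_1x_i$. Each feels its own gradient, of degree $q-1$, and an interaction with the other examples. A few start $\sqrt{2\log n}$ times larger than typical. Their own gradient acts faster by a factor $(\log n)^{q/2-1}$, whereas the interaction acts faster only by a factor $n/d$. These examples therefore blow up before the bulk has moved.

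The proof has four steps.

1. We bound the interaction by a leave-one-out argument that is uniform over all possible histories of the large examples (Lemma 10).
2. We show that two examples are unlikely to blow up together, although the interaction can exceed the gap between their blow-up times (Lemma 12).
3. We show that the winner reaches the scale of the whole network and dominates from then on (Lemma 13).
4. When one example dominates, moving mass between two neurons of a layer is an unstable direction (Lemma 6). Only single paths can then be selected.

## 5 Arbitrary Training Data

The last step also yields a result for arbitrary inputs. The activation is $C^2$ when $p\geq3$ or $\sigma(x)=x^2$.

**Theorem 3.** *Let $\sigma$ be $C^2$, and fix any data and widths. For almost every initialization that selects a positive KKT point $\bar w$, the last hidden layer of $\bar w$ has exactly one active neuron. Moreover, $\bar w$ is a single path in each of these cases:*

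*(i) $\sigma\ge0$ and the labels have a common sign.*

*(ii) $y_i\mathcal H(x_i;\bar w)>0$ for all $i$.*

Some hypothesis on the data is necessary.

**Proposition 4.** *Let $L=3$, $\sigma(x)=x^2$ and $k_1\ge2$. Give the inputs $(1,0)$ and $(0,1)$ the label $1$, and the inputs $(1,\pm1)/\sqrt2$ the label $-2$. Then a non-empty open set of initializations selects a point with $\operatorname{rank}\bar W_1=2$.*

## 6 Conclusion and Future Directions

We proved that deep networks with polynomial (Leaky) ReLU activations select a single path in high dimensions, and that the path encodes one training example.

Several cases remain open. We have not proved that the exponent $q/2-1$ is sharp, or determined the selection beyond it for labels of both signs. The experiments of Kumar & Haupt (2025a) use Gaussian labels and equal variances in all layers, whereas Theorem 2 uses bounded labels and fan-in scaling. Finally, our mechanism requires $p\geq2$ and does not apply to ReLU.

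## A Key lemmata

All functions below have locally Lipschitz gradients. Bounds on second derivatives are meant almost everywhere, and on convex sets they give the corresponding bounds on differences of gradients. By homogeneity, for bounded $V$,
$$|\partial_h^a\partial_V^bF(h,V)|\le C|h|^{q-a},\qquad a+b\le2.\tag{2}$$

### A.1 Unstable KKT points

On $\{\mathcal N>0\}$, let $\Phi(w)=\log\mathcal N(w)-P|w|^2/2$. Its ascent flow traces the same curve of directions as (1), and its norm tends to $1$. It therefore converges to the selected point.

Call a positive KKT point *unstable* if there are a symmetric matrix $H$ and numbers $\gamma>0$, $c\ge0$ with the following properties. First, $\|\nabla^2\Phi-H\|\le\gamma$ in a ball around the point. Second, $H$ has an eigenvalue above $c$ and none in $(c-2\gamma,c+2\gamma)$.

**Lemma 5.** *The initializations that select an unstable point form a null set.*

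*Proof.* Let $\Pi_\pm$ be the spectral projections of $H$ above and below $c$. Let $\Delta$ be the difference of two orbits of $\nabla\Phi$ that stay in the ball, and put $Q=|\Pi_+\Delta|^2-|\Pi_-\Delta|^2$. Then $\dot Q\ge2cQ+2\gamma|\Delta|^2$. If $Q(0)>0$, then $Q$ grows exponentially, which is impossible. Hence the starting points of such orbits lie on a Lipschitz graph over a proper subspace, which is a null set.

Countably many such balls cover all unstable points. Both flows are locally bi-Lipschitz, so pulling these null sets back through rational times gives a null set. ∎

### A.2 Moving mass between neurons

**Lemma 6.** *Suppose $\mathcal N(w)\neq0$ and $w$ is not a single path. Let $l$ be the last hidden layer having two active neurons $\nu,\nu'$, and put $v=w_\nu/|w_\nu|^2-w_{\nu'}/|w_{\nu'}|^2$, so that $v\perp w$. Then $\mathcal H(x;w+tv)=\psi(A_x(t))$, where $A_x$ is smooth near $0$ and $\psi:\mathbb R\to\mathbb R$ is positively homogeneous of degree $p^{L-1-l}$. If $\psi$ is twice differentiable at $A_x(0)$, then*
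$$\frac{d^2}{dt^2}\mathcal H(x;w+tv)\Big|_{t=0}=p\sum_{\iota\in\{\nu,\nu'\}}\frac{\langle\nabla\mathcal H(x;w),w_\iota\rangle}{|w_\iota|^4}+\psi''(A_x(0))A_x'(0)^2.\tag{3}$$

*Proof.* Let $A_x$ be the pre-activation of the only active neuron in layer $l+1$, and let $\psi$ be the map from it to the output. If $l=L-1$, then $A_x$ is the output and $\psi$ is the identity.

Let $A_\iota$ be the contribution of neuron $\iota$ to $A_x(0)$. Along $w+tv$ it is multiplied by $(1\pm t/|w_\iota|^2)^{p+1}$. Also $\langle\nabla\mathcal H,w_\iota\rangle=(p+1)\psi'(A_x(0))A_\iota$. Differentiating twice gives (3). ∎

By homogeneity, $y\psi''(A)\geq0$ whenever $y\psi(A)>0$.

### A.3 Generic upper layers

Let $\mathcal M$ be the set of pairs $(y,u)$ attaining $F_*$, and put $\lambda=qF_*$.

**Lemma 7.** *For almost every $V_0$ with $F_*>0$, the set $\mathcal M$ is finite. Moreover, for $(y,u)\in\mathcal M$, every limit $H$ of $y\nabla^2_hF(h,V)$ as $(h,V)\to(u,V_0)$ satisfies $Hu=(q-1)\lambda u$, and its other eigenvalues are less than $\lambda$.*

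*Proof.* The equation for $Hu$ is Euler's identity. In a maximizing pair, $y$ is the largest or smallest element of $Y$, so we may fix it.

Rescaling the columns of $W_2$ rescales the coordinates of $h$. By Fubini's theorem it suffices to show the following for almost every $V_0$ and $t\in(0,\infty)^k$: at every maximizer of
$$\Psi(h)=\log (yF(h,V_0))-\sum_\nu t_\nu h_\nu^2,$$
all limiting Hessians are negative definite. Indeed, for $t=(1,\dots,1)$ the maximizers are $\sqrt{q/2}\,u$, and the limiting Hessians on $u^\perp$ are $2(H/\lambda-I)$. The maximizers are then isolated, hence finite in number.

For fixed $h$ and almost every $V_0$, either $F(h,V_0)=0$ or all pre-activations in layers $2,\dots,L-1$ are non-zero. Thus, for almost every $V_0$, the exceptions form a null set $Z_I$ in each coordinate subspace $\mathbb R^I$. A maximizer with support $I$ satisfies
$$t_I=\Theta(h):=\big(\partial_\nu\log|F|/(2h_\nu)\big)_{\nu\in I}.$$
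The map $\Theta$ is locally Lipschitz, so $\Theta(Z_I)$ is null, and we may assume $h\notin Z_I$. Near such a point, $\log|F|=G(\sigma(h),V)$ with $G$ smooth.

By Sard's theorem we may also assume that $t_I$ is a regular value of $\Theta$. The $I$-block of $\nabla^2\Psi$ equals $2\operatorname{diag}(h_I)D\Theta$. It is invertible, and therefore negative definite.

For $\nu\notin I$, the limiting off-diagonal entries vanish because $\sigma'(0)=0$. The limiting diagonal entry is $-2t_\nu$ if $p\ge3$. If $p=2$, it is $2(\partial_\nu G-t_\nu)$ or $2(\alpha^2\partial_\nu G-t_\nu)$, and maximality gives $\partial_\nu G\le t_\nu$. A regular value $t_I$ has countably many preimages, so this inequality is strict for almost every $t_\nu$. Both entries are then negative. ∎

## B Proofs omitted from Section 4

Fix $V_0$ as in Lemma 7. The constants $c,C$ do not depend on $d$. Every $o(1)$ is bounded by a deterministic sequence tending to zero, uniformly in indices and times. We write w.h.p. for "with probability tending to one".

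### B.1 Rescaling and choice of constants

Put
$$R=\sqrt{2\log n},\quad D=\sqrt d/R,\quad\kappa=1+n/d,\quad\mu=4\sqrt{(\log d)/d},\quad\rho=d^{1/(20q)}.$$
Let $U=DW_1$, $h_i=Ux_i$ and $z=Dw=(U,DV)$. After a constant rescaling of time, (1) becomes
$$\dot z=\nabla N(z),\qquad N(z)=\sum_iy_iF(h_i,V).$$
Given the data, each $Rh_i(0)$ is a standard Gaussian vector in $\mathbb R^k$. Each example obeys
$$\dot h_j=y_j\nabla_hF(h_j,V)+r_j,\qquad r_j=\sum_{i\ne j}(x_i^\top x_j)\,y_i\nabla_hF(h_i,V).$$
For $\Lambda_j=|h_j|^{2-q}$, Euler's identity gives
$$\dot\Lambda_j=-q(q-2)\,y_jF(\hat h_j,V)-(q-2)|h_j|^{-q}h_j^\top r_j.\tag{4}$$

Let $(y,u)\in\mathcal M$. By Lemma 7, $yF(\cdot,V')$ is strongly geodesically concave on the sphere near $u$, uniformly for $V'$ near $V_0$. It has a maximizer $u(V')$ there, which tends to $u$ as $V'\to V_0$. While $(y_j,\hat h_j,V)$ is near $(y,u,V_0)$, the distance $\phi=|\hat h_j-u(V')|$ therefore satisfies, for some $c_1>0$,
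$$\dot\phi\le|h_j|^{q-2}\big(-c_1\phi+C|V-V'|\big)+|r_j|/|h_j|.\tag{5}$$

Set
$$T_*=\frac1{q(q-2)F_*},\qquad \eta=\frac{\min(1,c_1T_*)}2,\qquad\omega=\frac{q-1}{q-2}+\frac\eta2<2.$$
Since $(q-1)\lambda T_*=\frac{q-1}{q-2}$, we can fix $T_1>T_*$ with $(q-1)\lambda T_1<\omega$.

We measure distances between tuples by the maximum over components. Fix $\epsilon\le1/(160q)$ so small that the $3\epsilon$-neighborhoods of the points of $\mathcal M\times\{V_0\}$ are disjoint, (5) holds on them, and the following hold on them with a fixed margin:
$$q(q-2)\,yF(\hat h,V)>1/T_1,\qquad y\nabla_h^2F(\hat h,V)\prec(\omega/T_1)I.\tag{6}$$
Let $S$ be the set of indices $i$ for which $(y_i,h_i(0))$ is within $\epsilon$ of $\mathcal M$.

Consider the *frozen equation* $\dot h=y\nabla_hF(h,V_0)$ with $y\in Y$ and $|h(0)|\le1$. By (4), $\dot\Lambda\ge-1/T_*$, and the solution exists beyond time $T_*$ unless $(y,h(0))\in\mathcal M$. By compactness there are $T>T_*$ and $M$ such that every solution starting at distance at least $\epsilon/2$ from $\mathcal M$ satisfies $|h|\le M-2$ on $[0,T]$.

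Finally, fix $\zeta>0$ with $\beta<(1-\zeta)(q/2-1)$.

**Lemma 8.** *W.h.p., the following hold.*

*(a) $\|X\|^2\le C\kappa$, and $|x_i^\top x_j|\le\mu$ for $i\ne j$. Also $\|X_I^\top X_I-\mathrm{Id}\|=o(1)$ whenever $|I|\le 2d/(\log d)^\zeta$.*

*(b) $|U(0)|\le CD$, $\max_i|h_i(0)|\le1+o(1)$, and $|S|\le\rho^{1/4}$. For $m\in\{q,2q-2\}$, we have $\sum_i|h_i(0)|^m\le nR^{-m}\log\log d$.*

*(c) Some $(y_i,h_i(0))$ is within $o(1)$ of $\mathcal M$.*

*Proof.* For $x$ uniform on the sphere and a fixed matrix $A$ with at most $k$ rows,
$$\Pr\big(|Ax|>|A|\sqrt{t/d}\big)\le2ke^{-t/2}.\tag{7}$$
This bounds the inner products. The other claims in (a) are the standard norm and restricted isometry bounds (Vershynin, 2012, Theorems 5.39 and 5.65). The latter gives $\|X_I^\top X_I-\mathrm{Id}\|\le\gamma$ for all $|I|\le s$, with probability at least $1-2e^{-c\gamma^2d}$, when $d\ge C\gamma^{-2}s\log(en/s)$.

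Part (b) follows from Gaussian tail bounds and Markov's inequality. In particular $\mathbb E|S|\le n^{2\epsilon-\epsilon^2+o(1)}$, while $d^{2\epsilon}\le\rho^{1/4}$.

For (c), fix $(y,u)\in\mathcal M$. W.h.p. a positive fraction of the labels lies in any fixed neighborhood of $y$. For those examples, the standard Gaussians $Ru^\top h_i(0)$ have correlations at most $\mu$. By Slepian's inequality their maximum is at least $(1-o(1))R$ w.h.p. Together with (b), this gives $h_i(0)=u+o(1)$ for one of them. ∎

### B.2 The interaction with the bulk

Let $\chi$ be a smooth function equal to $1$ for $|h|\le M$ and to $0$ for $|h|\ge2M$. Put $\bar F=\chi F$ and $\bar N=\sum_iy_i\bar F(h_i,V)$. Let $\bar N_j$ be this sum without its $j$th term, and define
$$\xi_j(z)=\nabla_U\bar N_j(z)\,x_j,\qquad\mathcal B=\{z:|z-z(0)|\le D\}.$$

**Lemma 9.** *On the event of Lemma 8, the gradients of $\bar N$ and $\bar N_j$ are $C$-Lipschitz on $\mathcal B$ and have norm $o(D)$ at $z(0)$. Each $\xi_j$ is $o(1)$-Lipschitz on $\mathcal B$.*

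*Proof.* For $\Delta=(\Delta U,D\Delta V)$, put $\ell_i(\Delta)=|\Delta Ux_i|+|h_i||\Delta V|$. On $\mathcal B$ we have $|U|\le CD$, so $\sum_{i\in I}\ell_i(\Delta)^2\le C\|X_I\|^2|\Delta|^2$ for every $I$. By (2), the Hessian of the $i$th term, evaluated at $(\Delta,\Delta')$, is at most
$$C\min(|h_i|,1)^{q-2}\,\ell_i(\Delta)\,\ell_i(\Delta')$$
in absolute value.

At a given $z$, let $I$ index the $\lceil d/(\log d)^\zeta\rceil$ largest $|h_i|$, or all of them if there are fewer. Since $\sum_{i\in I}|h_i|^2\le CD^2$, every $i\notin I$ has $|h_i|^2\le C(\log d)^{\zeta-1}$. By the choice of $\zeta$, this gives $\kappa|h_i|^{q-2}=o(1)$. So the indices outside $I$ contribute $o(1)|\Delta||\Delta'|$, and those in $I$ contribute at most $C|\Delta||\Delta'|$.

If $\Delta'=(ax_j^\top,0)$, then Lemma 8(a) applied to $I\cup\{j\}$ gives $\sum_{i\in I\setminus\{j\}}\ell_i(\Delta')^2=o(|a|^2)$. This proves the claim about $\xi_j$.

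At $z(0)$, the gradients have norm at most
$$C\Big(\kappa\sum_i|h_i|^{2q-2}\Big)^{1/2}+\frac CD\sum_i|h_i|^q\le C\kappa R^{2-q}D\log\log d=o(D).\qquad∎$$

A *control* is a Lipschitz curve $e(t)=(\sum_{i\in J}e_i(t)x_i^\top,0)$ on $[0,T]$ with
$$e_i(0)=0,\qquad|J|\le d^{1/10},\qquad\sum_i|\dot e_i|\le d^{1/10}.$$
We set $e_i=0$ for $i\notin J$. A *controlled path* starts at $z(0)$ and satisfies $|\dot z-\nabla\bar N(z)-\dot e|\le1$.

**Lemma 10.** *W.h.p., every controlled path has $|\dot z|=o(D)$ on $[0,T]$, and for all $j$ and $t\le T$,*
$$|\xi_j(z(t))|\le o(1)\Big(1+\sup_{t'\le t}|e_j(t')|\Big).$$

*Proof.* Lemma 9 and Gronwall's inequality give $|\dot z|=o(D)$, so the path stays in $\mathcal B$.

For a control $e$ with $e_j=0$, let $z^j[e]$ solve $\dot z=\nabla\bar N_j(z)+\dot e$ from $z(0)$, stopped on leaving $\mathcal B$. For fixed coefficients $(e_i)$, this curve is independent of $x_j$. On the event of Lemma 8, it too has speed $o(D)$, and
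$$|z^j[e]-z^j[e']|\le C\sup|e-e'|.$$
Given a controlled path, delete the $j$th term of its control to obtain $e^-$. The gradient of $y_j\bar F(h_j,V)$ is bounded, so Gronwall's inequality gives
$$|z(t)-z^j[e^-](t)|\le C\Big(1+\sup_{t'\le t}|e_j(t')|\Big).$$

Since $\xi_j$ is $o(1)$-Lipschitz, it suffices to show that $\xi_j(z^j[e](t))=o(1)$ whenever $e_j=0$. For the same reason, we may restrict $t$ to $d^{-1}\mathbb Z$, and $(e_i)$ to a deterministic $1$-net for the metric $\sup_t\sum_i|e_i-e_i'|$. Choosing $J$ and rounding the coefficients at $O(d^{1/10})$ times gives such a net of size $\exp(O(d^{1/5}\log d))$.

Write $\nabla_U\bar N_j(z^j[e](t))=A_t+B_{e,t}$, where $A_t$ is the value at $e=0$. Both matrices are independent of $x_j$. By (7) and a union bound, w.h.p.
$$|A_tx_j|\le C|A_t|\sqrt{(\log d)/d},\qquad|B_{e,t}x_j|\le|B_{e,t}|\,d^{-3/8}$$
for all $j$ and all such $e,t$. Since $|A_t|=o(D)$ and $|B_{e,t}|\le Cd^{1/10}$, both quantities are $o(1)$. ∎

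Let $\mathcal G$ be the event on which the conclusions of Lemmas 8 and 10 hold.

### B.3 The race between examples

**Lemma 11.** *On $\mathcal G$, the first time $\tau$ at which some $|h_j|$ equals $\rho$ satisfies $\tau\le T_*+o(1)$. On $[0,\tau]$ the flow is a controlled path with $\sup_{t'\le t}|e_j(t')|\le C|h_j(t)|$, and $|\dot V|=o(1)$. Moreover:*

*(a) If $(y_j,h_j(0))$ is at distance at least $\epsilon/2$ from $\mathcal M$, then $|h_j|\le M-1$.*

*(b) If $j\in S$, then $r_j=o(|h_j|)$ and $\dot\Lambda_j\le-1/T_1$, and $(y_j,\hat h_j)$ stays within $3\epsilon$ of one point of $\mathcal M$.*

*(c) If $|h_j(\tau)|\ge\sqrt\rho$, then $(y_j,h_j(0))$ and $(y_j,\hat h_j(t))$ are within $o(1)$ of $\mathcal M$, and*
$$\Lambda_j(t)=(1+o(1))(\tau-t)/T_*+O(1/\rho).$$

*Proof.* Run the flow until time $T$, or until it leaves $\mathcal B$, an example outside $S$ reaches norm $M$, or an example in $S$ reaches norm $\rho$. Put
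$$\dot e_i=y_i\nabla_h(F-\bar F)(h_i,V),\qquad i\in S.$$
Then $\sum_i|\dot e_i|\le C|S|\rho^{q-1}\le d^{1/10}$. The remaining part of $\nabla(N-\bar N)$ has norm at most $C|S|\rho^q/D=o(1)$. So the flow is a controlled path. It stays inside $\mathcal B$, it has $|\dot V|=o(1)$, and
$$|r_j|\le|\xi_j|+\mu d^{1/10}\le o(1)\big(1+\sup|e_j|\big).$$
Consequently, while $h_j$ is bounded, it follows the frozen equation up to $o(1)$. This proves (a).

Let $j\in S$. By (4) and (6), initially $\dot\Lambda_j<-1/T_1$. While $\dot\Lambda_j\le-1/T_1$, we have $\frac d{dt}|h_j|\ge c|h_j|^{q-1}$. Hence $\sup|e_j|\le C|h_j|$ and $r_j=o(|h_j|)$. By (5) with $V'=V_0$, the distance $|\hat h_j-u|$ never exceeds its initial value by more than $o(1)$. So (4) and (6) keep the inequality strict, which proves (b).

The example of Lemma 8(c) has $\Lambda(0)=1+o(1)$ and $\dot\Lambda=-(1+o(1))/T_*$. The run therefore ends by time $T_*+o(1)$, and it can only end with an example of norm $\rho$.

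An example starting at any fixed positive distance from $\mathcal M$ follows a frozen solution that is bounded beyond time $T_*$, uniformly by compactness. It cannot reach $\sqrt\rho$ by time $\tau$. Together with (5), this proves the first claim in (c). The second follows by integrating (4), since $\Lambda_j(\tau)\le1/\rho$. ∎

**Lemma 12.** *W.h.p., only one example has $|h_j(\tau)|\ge\sqrt\rho$.*

*Proof.* Fix the data. Call $U(0)$ *tied* if $\mathcal G$ holds and $|h_1(\tau)|,|h_2(\tau)|\ge\sqrt\rho$. We claim that if both $U(0)$ and
$$U'(0)=U(0)+\theta\,\hat h_1(0)x_1^\top,\qquad\theta>-|h_1(0)|,$$
are tied, then $|\theta|<\rho^{-1/2}$.

Suppose not, and use primes for the second trajectory. Lemma 11(c) gives $\theta=o(1)$. By symmetry assume $\tau\le\tau'$. Put $s=\tau-t$ and $s'=\tau'-t$, and consider only times with $s\ge|\theta|$. For $j=1,2$,
$$\Lambda_j=(1+o(1))s/T_*,\qquad\Lambda_j'=(1+o(1))s'/T_*.\tag{8}$$

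*Step 1: the directions converge at a power rate.* Apply (5) to $j=1,2$, with reference point $V(\tau)$. Since $|V(t)-V(\tau)|=o(s)$, we get $\dot\phi\le-\eta\phi/s+o(1)$, with $\phi(0)=o(1)$. Integrating $\phi s^{-\eta}$ gives $\phi=o(s^\eta)$. Hence
$$|\nabla_SF(\hat h_j,V)|=o(s^\eta).\tag{9}$$
The same holds for the primed trajectory, with $s'$ in place of $s$.

*Step 2: growth of $\Delta=z'-z$.* Both trajectories lie in $\mathcal B$, where $\nabla\bar N$ is $C$-Lipschitz. By Lemma 11(a), an example contributes to $N-\bar N$ on the segment $[z,z']$ only if it belongs to $S\cap S'$. By Lemma 11(b), the segment $[h_i,h_i']$ then lies in a convex cone where (6) holds, and $|h|^{q-2}\le T_1/s$ along it.

The second derivatives of $N-\bar N$ that involve $V$ have total size $O(|S|\rho^q/D)=o(1)$. Also $\|X_S\|=1+o(1)$. Thus $\frac d{dt}\log|\Delta|\le C+\omega/s$, and
$$|\Delta|\le C|\theta|s^{-\omega}.\tag{10}$$
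In particular $|V'-V|\le C|\theta|\rho/D=o(\theta)$.

*Step 3: the perturbation shifts only the first example.* Initially,
$$\Lambda_1'-\Lambda_1=-(q-2+o(1))\theta,\qquad\Lambda_2'-\Lambda_2=o(\theta).\tag{11}$$
While $|\Lambda'_1-\Lambda_1|\le q|\theta|$, (8) gives $s\le s'\le Cs$. So $|h_j|\asymp|h'_j|\asymp s^{-1/(q-2)}$ for $j=1,2$. We now subtract the two copies of (4).

By (10), $|\hat h_j'-\hat h_j|\le C|\theta|s^{-1-\eta/2}$. The slope of a concave function on a geodesic is bounded by its slopes at the endpoints. Hence (9) shows that the first terms of (4) differ by $o(\theta)s^{-1+\eta/2}$.

For the second terms, we have $r_j,r'_j=o(|h_j|)$. Lemma 9 gives
$$|r_j'-r_j|\le\big(o(1)+C\mu|S|\rho^q\big)|\Delta|=o(|\Delta|).$$
So these terms differ by $o(1)|h_j|^{1-q}|\Delta|=o(\theta)s^{-\eta/2}$.

Both bounds are integrable in $s$. Therefore (11) persists until $s=|\theta|$. At that time, (8) gives $\Lambda_1-\Lambda_2=o(\theta)$ and $\Lambda_1'-\Lambda_2'=o(\theta)$. This contradicts (11) and proves the claim.

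*Step 4: probability.* Write $U(0)=h_1(0)x_1^\top+U^\perp$. Given the data, $|h_1(0)|$, $\hat h_1(0)$ and $U^\perp$ are independent. By Lemma 11(c), a tie requires $|U^\perp x_2|\ge1-o(1)$, which has probability at most $n^{-1+o(1)}$.

Given $U^\perp$ and $\hat h_1(0)$, the claim confines $|h_1(0)|$ to a set of diameter at most $\rho^{-1/2}$. This set lies within $o(1)$ of $1$, where the density of $|h_1(0)|$ is $n^{-1+o(1)}$. Summing over all pairs of examples bounds the probability of a tie by $n^{o(1)}\rho^{-1/2}\to0$. ∎

Relabel the examples so that the winner has index $1$.

**Lemma 13.** *There is a constant $c_0>0$ such that, on $\mathcal G$ and the event of Lemma 12, the flow reaches a point of $\mathcal B$ where*
$$|h_1|=c_0D,\qquad y_1F(\hat h_1,V)\ge c,\qquad\max_{j\ne1}|h_j|\le2\sqrt\rho.$$

*Proof.* Let $\tilde z$ agree with $z$ until time $\tau$ and follow $\nabla\bar N$ afterwards. It is a controlled path, so $\xi_j(\tilde z)=o(\rho)$ for all $j$. Put $E=z-\tilde z$.

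Continue from $\tau$ until $|h_1|=c_0D$, or until one of the following fails:
$$\dot\Lambda_1\le-1/T_1,\qquad\max_{j\ne1}|h_j-\tilde h_j|\le1/2,\qquad z\in\mathcal B.\tag{12}$$
On this interval $dt\le C|h_1|^{1-q}\,d|h_1|$. Its length is therefore $O(\rho^{2-q})$, and each $\tilde h_j$ moves by $o(1)$. So examples outside $S$ remain below $M$, and those in $S\setminus\{1\}$ remain below $2\sqrt\rho$. It follows that
$$\dot E=\big[\nabla\bar N(z)-\nabla\bar N(\tilde z)\big]+\nabla_z\big[y_1(F-\bar F)(h_1,V)\big]+O\big(|S|\rho^{(q-1)/2}\big).$$

The last term integrates to $O(\rho^{1/4+(3-q)/2})=o(1)$. The middle term integrates to $(ax_1^\top,a')$, with $|a|\le C|h_1|$ and $|a'|\le C|h_1|^2/D$. Gronwall's inequality gives $|E|\le C|h_1|$, so the first term integrates to $O(\rho^{3-q})$. Hence $E=(ax_1^\top,a')+o(1)$.

Since $\mu D\le C$, we obtain, with constants independent of $c_0\le1$,
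$$|h_j-\tilde h_j|\le Cc_0+o(1)\quad(j\ne1),\qquad|V-V_0|\le Cc_0^2+o(1),\qquad|E|\le Cc_0D.$$
Also $|r_1|\le|\xi_1(\tilde z)|+o(|E|)+o(1)=o(|h_1|)$. By (5), $\hat h_1$ stays within $Cc_0^2+o(1)$ of $u$. For small $c_0$, these bounds together with (4) and (6) keep all the conditions in (12) strict. Thus $|h_1|$ reaches $c_0D$, and (6) gives the bound on $y_1F$. ∎

### B.4 Proof of Theorem 2

Part (iii) follows from Lemmas 8(b) and 11(c). For the other parts we return to the original variables.

*The winner dominates in the limit.* At the point of Lemma 13 we have $c\le|w|\le C$ and
$$\mathcal N(w)\ge c\,c_0^q-Cn(\sqrt\rho/D)^q,$$
where the subtracted term is $o(1)$. By Lemma 1, a positive KKT point $\bar w$ is selected, and $\mathcal N(\hat w)\ge c$ from this time on.

After a change of time, $\hat w$ has velocity $\nabla\mathcal N(\hat w)-P\mathcal N(\hat w)\hat w$. Put $g_i=W_1x_i/|w|$. Then $\sum_i|g_i|^{q-1}\le\sum_i|g_i|^2\le C\kappa$, and therefore
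$$\big|\dot g_j+P\mathcal N(\hat w)g_j\big|\le C|g_j|^{q-1}+C\mu\kappa.$$
For $j\ne1$, $|g_j|$ starts at $o(1)$, so it cannot cross any small fixed level. At $\bar w$ the same inequality holds with $\dot g_j=0$. This gives
$$|g_j|\le C\mu\kappa=d^{-1/2+o(1)},\qquad j\ne1.\tag{13}$$

Write $\mathcal N=\mathcal N_1+\mathcal R$, where $\mathcal N_1=y_1\mathcal H(x_1;\cdot)$. By (2) and (13), $\mathcal R(\bar w)=o(1)$, so $\mathcal N_1(\bar w)>0$. As in Lemma 9, in a small ball around $\bar w$,
$$\|\nabla^2\mathcal R\|\le C\kappa\max_{j\ne1}|g_j|^{q-2}=o(1).$$

*The Hessian of $\mathcal N_1$ is continuous at $\bar w$.* Let a neuron $\nu$ have incoming weights $a$, outgoing weights $b$, and input $\varphi$ on example $j$. Let $G$ be the gradient of the output with respect to the next layer's pre-activations. Then
$$|\langle\nabla\mathcal H(x_j;\bar w),\bar w_\nu\rangle|=(p+1)|G^\top b|\,|\sigma(a^\top\varphi)|\le C|\bar w_\nu|^2|g_j|^{q-1}.$$
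This follows from homogeneity in $g_j$, and in the first layer from $|a^\top x_j|\le\min(|a|,|g_j|)$. By (13) and $q\ge4$, we have $\sum_{j\ne1}|g_j|^{q-1}=o(1)$. The KKT condition now gives
$$\langle\nabla\mathcal N_1(\bar w),\bar w_\nu\rangle=\big(P\mathcal N(\bar w)+o(1)\big)|\bar w_\nu|^2.\tag{14}$$
Hence every active neuron has a non-zero pre-activation on $x_1$.

In the chain rule for $\nabla^2\mathcal N_1$, the only possibly discontinuous factors are the values of $\sigma''$. For an active neuron, this factor is continuous at $\bar w$. For an inactive neuron, it is bounded and is multiplied by $G^\top b$, which vanishes at $\bar w$. So $\nabla^2\mathcal N_1$ has a limit $H_1$ at $\bar w$. Since $\mathcal N_1$ depends only on $(W_1x_1,V)$, the rank of $H_1$ is at most $m=k+\dim V$.

*Only single paths can be selected.* In a small ball around $\bar w$, the Hessian $\nabla^2\Phi$ is within $o(1)$ of
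$$H=H_1/\mathcal N(\bar w)-P^2\bar w\bar w^\top-PI.$$
Suppose $\bar w$ is not a single path, and take $v$ from Lemma 6. By (3), (14) and $\mathcal N_1(\bar w)>0$,
$$v^\top Hv\ge\big((p-1)P-o(1)\big)|v|^2\geq|v|^2.$$
Thus $H$ has an eigenvalue that is at least $1$, and it has at most $m$ positive eigenvalues. Some open subinterval of $(0,1)$ of length $1/(m+1)$ therefore contains no eigenvalue. Since $m$ does not depend on $d$, the point $\bar w$ is unstable for large $d$.

We have shown that, for almost every $V_0$ with $F_*>0$, w.h.p. the selected point is a single path or is unstable. Given the data, $w(0)$ has a density, so the second alternative has probability zero by Lemma 5. Dominated convergence over $V_0$ proves (i).

Finally, the KKT condition for $W_1$ and (13) give
$$P\mathcal N(\bar w)\bar W_1=y_1\nabla_hF(g_1,\bar V)x_1^\top+O\big(\sqrt{\kappa n}\,(\mu\kappa)^{q-1}\big).$$
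The error is at most $d^{\,1-q/2+o(1)}$. Euler's identity gives $|\bar W_1|^2=q/P$, and $\bar W_1$ has one non-zero row. This proves (ii). ∎

## C Proofs omitted from Section 5

### C.1 Proof of Theorem 3

Here $\Phi$ is $C^2$, so a positive KKT point is unstable whenever $\nabla^2\Phi$ has a positive eigenvalue there. Suppose $\bar w$ is not a single path, and take $l$, $v$ and $\psi$ from Lemma 6. Summing (3) over the examples and using the KKT condition gives
$$v^\top\nabla^2\Phi(\bar w)v=(p-1)P|v|^2+\frac1{\mathcal N(\bar w)}\sum_iy_i\psi''(A_{x_i}(0))A_{x_i}'(0)^2.$$
By Lemma 5, it suffices to show that the sum is non-negative.

If $l=L-1$, then $\psi''=0$. This proves the claim about the last hidden layer. Now let $l<L-1$.

In case (i), $\psi$ has a constant sign, and $\mathcal N(\bar w)>0$ forces $y_i\psi\ge0$ on $\mathbb R$. A non-negative, positively homogeneous function of one variable with degree at least one is convex. So every term is non-negative.

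In case (ii), $y_i\psi(A_{x_i}(0))>0$ for all $i$, and the remark after Lemma 6 gives the same conclusion. ∎

### C.2 Proof of Proposition 4

Keep two first-layer neurons, with incoming weights $a_1(\cos\theta_1,\sin\theta_1)$ and $a_2(\sin\theta_2,\cos\theta_2)$. Connect them to one second-layer neuron with weights $b_1$ and $-b_2$, and give that neuron the output weight $v$. Take $a_1,a_2,b_1,b_2,v>0$ and put $t_\nu=b_\nu a_\nu^2$.

The second-layer pre-activation is a quadratic form with diagonal entries $r\pm m$ and off-diagonal entry $s$, where
$$r=\frac{t_1-t_2}2,\qquad m=\frac{t_1+t_2}2-t_1\sin^2\theta_1-t_2\sin^2\theta_2.$$
Summing over the four examples gives $\mathcal N=2v(m^2-r^2-2s^2)$.

At $\theta_1=\theta_2=0$ we have $s=0$ and $\mathcal N=2vb_1b_2a_1^2a_2^2$. This monomial has a non-degenerate maximum on the positive part of the unit sphere. Near that maximum, non-zero angles decrease $\mathcal N$ by at least $c(\theta_1^2+\theta_2^2)$.

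The weights of all other neurons enter $\mathcal N$ at third order, whereas the norm they use up decreases it at second order. The point is therefore a non-degenerate local maximum on the full unit sphere. It attracts an open set of directions, and its first weight matrix has rank two. ∎
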